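# Limits of Element-wise Trust Ratios: Max Norm and Max Attention Logit under Pure Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust ratios are a standard tool in large-batch training. The MERIT optimizer of Luo et al. (2025) rests on the idea that larger updates for extreme weights lower the max norm of the query and key matrices, and with it the max attention logit. We determine how far this idea can be taken when the gradient is pure noise, in the small-learning-rate diffusion model without momentum, weight decay or clipping. Each of the $d$ weights may receive any history-dependent ratio between a common floor and $\kappa$ times that floor.

For a constant floor and a fixed horizon, the best rule gives the max norm of $d/\kappa$ Gaussian weights instead of $d$. Row-wise and column-wise ratios give no first-order gain at any range, provided both sides of the matrix are much longer than $\log d$. The gain does not reach the worst-case logit. With frozen orthonormal keys, no rule with $\kappa=o(d)$ lowers the logit by any fixed percentage, and this range is sharp. With both matrices trained, the same holds for $\kappa=o(d/\log^2 d)$ whenever the max norms end within a constant factor of their baseline. Finally, when the floor is the max norm itself, as in MERIT, and $d/\kappa$ is large, every rule suffers exponential growth. The optimal exponent is $\log(d/\kappa)+O(\log\log(d/\kappa))$.

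## 1 Introduction

Large-batch training of language models is often accompanied by a sharp rise in the max attention logit. Luo et al. (2025) bound this logit by the max norms of the query and key matrices, and design MERIT to control those norms. MERIT computes ratios along rows and columns, takes the larger one for each entry, and bounds it below by a weight-wise floor. Their Section 4.1 explains the benefit by saying that extreme weights receive larger updates and are thereby kept from growing.

This explanation is surprising when the update is noise, since a larger step only adds variance. It is nevertheless correct in principle. A weight that moves quickly when it is large and slowly when it is small spends most of its time being small. We ask how much the best possible ratio can gain from this effect.

The answer is governed by $\rho=d/\kappa$, where $\kappa$ is the permitted range of the ratios. In the pure-noise diffusion model, a threshold rule reduces the typical max norm from $\sqrt{2\log d}$ to $\sqrt{2\log\rho}$ for large $\rho$, and no rule does better (Theorem 1). This requires separate control of individual entries. Except for very thin matrices, row-wise and column-wise ratios leave the leading term unchanged (Theorem 2).

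Our main result is that the max attention logit does not follow the max norm (Theorem 3). With frozen orthonormal keys, the constant ratio is asymptotically optimal for the worst-case logit throughout the range $\kappa=o(d)$. For $\kappa\gg d$, the logit can be made negligible. We also prove a version with both matrices trained, under a bound on their max norms. Lastly, for large $\rho$ we find the optimal growth rate when the floor is tied to the max norm (Theorem 4).

## 2 Related Work

### 2.1 Large-batch Training

LARS (You et al., 2017) and LAMB (You et al., 2020) use one trust ratio for each weight matrix. MERIT replaces their $l_2$ norm by the max norm and refines the ratio along rows and columns. Its convergence theorem takes momentum and weight decay to be zero, and assumes that the max norm stays bounded. We keep the first two restrictions and study the max norm itself.

### 2.2 Max Attention Logit

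Dehghani et al. (2023), Zhai et al. (2023) and Wortsman et al. (2024) connect large attention logits to unstable training and study particular remedies. Our lower bounds concern all element-wise ratios of a given range at once.

### 2.3 Controlled Martingales

Variance control is known to localize a martingale (Barenblatt and Sivashinskii, 1969; Gurel-Gurevich et al., 2014). Peres et al. (2013) make a $d$-dimensional walk recurrent by speeding up its largest coordinate sufficiently. The one-dimensional, one-sided problem has an explicit solution through oscillating Brownian motion (Keilson and Wellner, 1978; McNamara, 1983). Theorem 1 is a short consequence of that solution.

The closest multidimensional results are those of Armstrong and Trokhimtchouk (2010) and Armstrong and Zeitouni (2016). They allow arbitrary covariance matrices with eigenvalue ratio at most $\kappa^2$. The best probability of lying in a fixed ball at time $t$ then decays like $t^{-\gamma}$, where
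$$\frac{d}{2\kappa^2}\le\gamma\le \frac{d-1}{2\kappa^2}+\frac12 .$$
No argument valid for that whole class can prove Theorem 3 for $\kappa\gg\sqrt d$, because the conclusion is then false (Proposition 1). We use the diagonal structure to reach $\kappa=o(d)$ with the exact leading constant.

## 3 Preliminaries

**Notation.** Weight matrices are $n\times k$, with $k\le n$ and $d=nk$, and $e$ indexes their entries. We write $\|\cdot\|$, $\|\cdot\|_m$ and $\|\cdot\|_{op}$ for the entrywise $l_2$ norm, the max norm and the operator norm. Let $\Phi$ be the standard normal distribution function, $p(a)=2\Phi(-a)$, and $\rho=d/\kappa$. The letters $c,C$ denote positive absolute constants, and "w.h.p." means with probability tending to one.

### 3.1 Max Attention Logit

Over normalized tokens, the largest logit of a head is
$$\max_{\|x\|=\|y\|=\sqrt n}\frac{x^\top W^Q (W^K)^\top y}{\sqrt k}=\frac n{\sqrt k}\,\|W^Q(W^K)^\top\|_{op}.$$
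Appendix D of Luo et al. bounds this by $\sqrt k\,n^2\|W^Q\|_m\|W^K\|_m$. If the key matrix is frozen and has orthonormal columns, the largest logit is proportional to $\|W^Q\|_{op}$.

### 3.2 Trust Ratio under Gradient Noise

Take the loss $\langle w,x\rangle$, where the sample $x$ has independent uniform $\pm1$ entries. It satisfies Assumptions 1–3 of Luo et al. With $\beta_1=\beta_2=\lambda=\epsilon=0$ and any odd batch size, the direction $u_t$ is a matrix of independent uniform signs. A larger batch therefore does not reduce this noise. The unclipped update is
$$w_{t+1}=w_t-\eta\, s_t\odot u_t .$$
We study its diffusion model, in which one unit of time represents $\eta^{-2}$ steps.

**Assumption 1 (pure noise).** The weights satisfy $dW_e=s_e\,dB_e$, where the $B_e$ are independent Brownian motions. The ratios $s_e$ are progressively measurable and locally square-integrable in time. Such a choice is called a *rule*. It may use the entire past and additional randomness.

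**Assumption 2 (floor and range).** There are a floor $b_t>0$ and a constant $\kappa\ge1$ such that $b_t\le s_e(t)\le\kappa b_t$ for all $e,t$.

**Assumption 3 (fixed horizon).** The floor is $b_t=1$, the start is $W_0=0$, and the weights are observed at time $1$.

The floor prevents a rule from simply switching off training. A general floor reduces to the unit floor on the clock $\int b_t^2\,dt$. The lower bounds also cover Gaussian initialization, which amounts to using $s\equiv1$ for an initial period.

## 4 Limits of Trust Ratios

### 4.1 Element-wise Trust Ratio

The simplest way to give larger updates to extreme weights is the following.

> **Algorithm 1 (threshold ratio).** Fix $a>0$. Set $s_e=\kappa$ when $|W_e|>a$, and $s_e=1$ otherwise.

**Theorem 1.** Under Assumptions 1–3, for all $d$, $\kappa\ge1$ and $a\ge1$,
$$\Big(1-\frac{6p(a)}{1+\kappa}\Big)^d\le\ \sup_{\text{rules}}\Pr\big(\|W_1\|_m\le a\big)\ \le\Big(1-\frac{p(a)}{1+\kappa}\Big)^d .$$
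Algorithm 1 achieves the left inequality. The right inequality holds for every starting point.

Thus, as $\rho\to\infty$, the smallest level attainable with probability $1/2$ satisfies $a^2=2\log\rho-\log\log\rho+O(1)$. The best rule makes $d$ weights behave like $d/\kappa$ Gaussian ones. The proof is in Appendix B.

### 4.2 Row-wise and Column-wise Ratio

A ratio of MERIT's form cannot speed up one entry without speeding up a whole row or column. This removes the gain.

**Theorem 2.** Under Assumptions 1 and 3, let $s_{ij}=\max\{1,r_i,c_j\}$ for arbitrary adapted row ratios $r_i$ and column ratios $c_j$, with no bound on their range. If $n\to\infty$ and $k/\log n\to\infty$, then w.h.p.
$$\|W_1\|_m^2>2\log d-4\log\log d .$$

The constant ratio already gives $\|W_1\|_m^2\le2\log d$ w.h.p. The proof is in Appendix C.

### 4.3 Max Attention Logit

With the constant ratio, $W_1$ is a standard Gaussian matrix, and its operator norm is $(1+o(1))(\sqrt n+\sqrt k)$. For two trained matrices, let $L_{n,k}$ be the median of $\|W^Q_1(W^K_1)^\top\|_{op}$ under the constant ratio.

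**Theorem 3.** Suppose Assumptions 1–3 hold. Fix $\varepsilon\in(0,1)$ and let $n\to\infty$, with any $1\le k\le n$.

1. If $\kappa=o(d)$, every rule satisfies, w.h.p.,
$$\|W_1\|_{op}>(1-\varepsilon)(\sqrt n+\sqrt k).$$
2. Let $W^Q$ and $W^K$ have independent driving noises, with ratios chosen jointly. If $H\ge\sqrt{\log d}$ and $\kappa H^4=o(d)$, every rule satisfies
$$\Pr\Big(\|W^Q_1\|_m\le H,\ \|W^K_1\|_m\le H,\ \|W_1^Q(W_1^K)^\top\|_{op}\le(1-\varepsilon)L_{n,k}\Big)\to0 .$$
3. If $\kappa/d\to\infty$, Algorithm 1 with a sufficiently small fixed threshold gives $\|W_1\|_{op}\le\varepsilon\sqrt n$ w.h.p.

The proof, in Appendix D, writes $W_1$ as a Gaussian matrix plus a controlled correction. Informally, a rule can steer the entries by a total $l_1$ distance of order $\kappa$. That is enough to move a few extreme entries. Lowering the operator norm requires a total distance of order $d$.

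### 4.4 Maximum Normalized Ratio

In MERIT the floor is proportional to the current max norm, so a larger maximum produces larger steps. Write $M_t=\max_{u\le t}\|W_u\|_m$.

**Theorem 4.** Suppose Assumptions 1 and 2 hold with $b_t=\|W_t\|_m$ and a fixed $W_0\ne0$. If $\rho\ge C$, every rule satisfies, almost surely,
$$\liminf_{t\to\infty}\frac{\log M_t}{t}\ge\log\rho-\log\log\rho-C ,$$
and some rule satisfies, almost surely,
$$\limsup_{t\to\infty}\frac{\log M_t}{t}\le\log\rho+\log\log\rho+C .$$

With frozen orthonormal keys, equivalence of norms gives the same exponents for the running maximum of the logit. The proof is in Appendix E.

## 5 Further Analysis

**Max norm versus max logit.** Fix $\theta\in(0,1)$ and take $\kappa=d^{1-\theta}$. Apply Algorithm 1 to both matrices with $a=\sqrt{2\theta\log d}$. By Theorem 1, the max-norm bound on the logit falls w.h.p. to at most $\theta+o(1)$ times its baseline. By Theorem 3(2), the logit itself remains at least $1-o(1)$ times its baseline.

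**The range used by MERIT.** For the sign updates of Section 3.2, no row or column ratio exceeds the floor $\|w\|_m$. Hence $\kappa=1$, and the unclipped model has growth exponent $(1+o(1))\log d$.

For $0<\beta_2<1$ and odd batch size $N$, the steps are still conditionally centered and uncorrelated across entries. Each has size at most $\eta\|w\|_m$. Since $\|u\|_m\le(1-\beta_2)^{-1/2}$ and $|u_e|\ge|g_e|$ for the batch gradient $g$, each has conditional variance at least $\eta^2\|w\|_m^2(1-\beta_2)/N$. The effective range is therefore at most $\sqrt{N/(1-\beta_2)}$, independently of $d$.

**Ratios that are not element-wise.** A much smaller range suffices if the rescaling may mix entries.

**Proposition 1.** Let $n\to\infty$ and $\kappa/\sqrt d\to\infty$. For each fixed $\varepsilon\in(0,1)$ there is a process $dW=S_t\,dB$ with $W_0=0$, where $S_t$ is a symmetric $d\times d$ matrix and $I\preceq S_t\preceq\kappa I$, such that $\|W_1\|_{op}\le3\varepsilon\sqrt n$ w.h.p.

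The construction, in Appendix F, enlarges the update along $W$ itself.

## 6 Conclusion

In the pure-noise model, larger updates for extreme weights do lower the typical max norm, by replacing $d$ with $d/\kappa$ inside a logarithm. The max attention logit is much harder to move. With frozen orthonormal keys, an element-wise ratio needs a range comparable to the number of weights before it can lower the logit to first order.

## A Limitations

**Model.** All theorems concern the diffusion model with independent noise across entries. Gradient signal, momentum, weight decay and clipping are absent, and the logit is a worst case over normalized tokens. The results do not contradict the experiments of Luo et al.

**Scope of the bounds.** The gain in Theorem 1 holds in probability at a given time. Lemma 1 below and Jensen's inequality show that there is no gain in expectation. Theorem 2 concerns ratios chosen before the current noise is seen, so it does not cover MERIT's dependence on the current $|u_t|$ when $\beta_2>0$. We do not know whether the max-norm condition in Theorem 3(2) can be removed.

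## B Proof of Theorem 1

We use the classical profile
$$g(z)=\begin{cases}1-\frac2{1+\kappa}\Phi(z),&z\le0,\\[2pt] \frac{2\kappa}{1+\kappa}\Phi(-z/\kappa),&z\ge0.\end{cases}$$
It is $C^2$ and decreases from $1$ to $0$. For $z\le0$ we have $g''+zg'=0$ and $g''\le0$. For $z\ge0$ we have $\kappa^2g''+zg'=0$ and $g''\ge0$. Hence
$$s^2g''+zg'\le0\qquad(1\le s\le\kappa).\tag{1}$$

**Every rule.** Change signs so that all starting entries are nonnegative. By (1) and Itô's formula,
$$\prod_e g\Big(\frac{W_e(t)-a}{\sqrt{1-t}}\Big),\qquad t<1,$$
is a bounded supermartingale. There are no cross terms because distinct entries are orthogonal martingales. Its initial value is at most $g(-a)^d=(1-p(a)/(1+\kappa))^d$. As $t\uparrow1$ it tends to $1$ on $\{\|W_1\|_m<a\}$. Applying this at levels decreasing to $a$ proves the right inequality.

**Algorithm 1.** The entries are independent copies of a symmetric diffusion $X$, obtained by a time change of Brownian motion. Put
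$$q=\sup_{t\le1}\Pr(|X_t|>a),\qquad h=\Pr\big(\max_{t\le1}|B_t|\ge a\big)<1,$$
where $B$ is one-dimensional.

The one-sided rule, with ratio $\kappa$ above $a$ and $1$ below, gives equality in (1). Started at $a$, it is therefore above $a$ at any given time with probability at most $1-g(0)=1/(1+\kappa)$. After reaching $\pm a$, the process $|X|$ follows this rule until it returns to zero, where it starts afresh. The strong Markov property gives $q\le h\big(\frac1{1+\kappa}+q\big)$. So for every $a>0$,
$$q\le\frac{h}{(1-h)(1+\kappa)}.\tag{2}$$
For $a\ge1$, the reflection principle gives $h\le2p(a)<2/3$. Thus $q\le6p(a)/(1+\kappa)$, and independence finishes the proof. ∎

## C Proof of Theorem 2

Let $a^2=2\log d-4\log\log d$. We may assume $r_i,c_j\ge1$. Knight's theorem represents orthogonal continuous local martingales as time changes of independent Brownian motions. Thus $W_e(1)=\beta_e(\tau_e)$, where $\tau_e=\int_0^1s_e^2\,dt$ and the $\beta_e$ are independent.

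Let $V$ be the largest of the numbers $\int_0^1r_i^2\,dt$ and $\int_0^1c_j^2\,dt$. Then $1\le\tau_e\le2V$ for all $e$, and $\tau_e\ge V$ along some entire row or column. We split the event $\|W_1\|_m\le a$ into three cases.

**Case 1: $V\le a^2$.** Every $\beta_e$ must visit $[-a,a]$ during $[1,2a^2]$. It fails to do so if $|\beta_e(1)|\ge a+1/a$ and it never moves inward by $1/a$ in the next $2a^2$ units of time. This has probability at least $ce^{-a^2/2}a^{-3}$. By independence, this case has probability at most
$$\exp(-cd\,e^{-a^2/2}a^{-3})\le\exp(-c\sqrt{\log d}).$$

**Case 2: $a^2<V\le d^3$.** For one of $O(\log d)$ values $v=2^ja^2$, we have $v\le V\le2v$. All the $\beta_e$ along some row or column must then visit $[-\sqrt v,\sqrt v]$ during $[v,4v]$. By scaling, each does so with a fixed probability $q_0<1$. A union bound gives $O(n\log d)\,q_0^k=o(1)$.

**Case 3: $V>d^3$.** Let $\zeta$ be the first time that $\|W\|=d$. The total quadratic variation up to $\zeta\wedge1$ has mean at most $d^2$. Hence $\Pr(V>d^3,\ \zeta>1)\le1/d$.

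At each time the largest ratio is shared by a whole row or column. So $\sum_es_e^2\ge3\max_es_e^2$ once $k\ge3$, a trace condition of the kind used by Peres et al. (2013). The drift of $1/\|W\|$ is
$$\frac1{2\|W\|^5}\sum_es_e^2\,(3W_e^2-\|W\|^2)\le0 .$$
By optional stopping, the probability of returning to $\|W\|\le a\sqrt d$ after $\zeta$ is at most $a/\sqrt d$. This case therefore also has probability $o(1)$. ∎

## D Proof of Theorem 3

### D.1 Separating the Floor from the Control

The first lemma is a coupling form of the usual comparison in convex order; see Hajek (1985).

**Lemma 1.** Under Assumptions 1–3, on an enlarged probability space, $W_1=G+R(1)$ with $G$ standard Gaussian. Conditionally on $G$, the process $R$ is a continuous martingale starting at zero, its entries are orthogonal, and $d\langle R_e\rangle\le\kappa^2dt$.

**Proof.** Take an independent Brownian motion $\widetilde B$ and define
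$$dU_e=s_e^{-1}dB_e+\sqrt{1-s_e^{-2}}\,d\widetilde B_e,\qquad dV_e=\sqrt{1-s_e^{-2}}\,dB_e-s_e^{-1}d\widetilde B_e .$$
By Lévy's characterization, $(U,V)$ is a $2d$-dimensional Brownian motion in the joint filtration. Also $dW_e=dU_e+\sqrt{s_e^2-1}\,dV_e$.

The future increments of $V$ are independent of the past together with the future increments of $U$. So $V$ remains a Brownian motion when the whole path of $U$ is revealed at time zero. Take $G=U_1$ and $R_e=\int\sqrt{s_e^2-1}\,dV_e$. ∎

The next lemma shows that a small displacement has a cost of order $1/\kappa$, rather than $1/\kappa^2$.

**Lemma 2.** Let $D_e$ be orthogonal continuous martingales starting at zero, with $d\langle D_e\rangle=\sigma_e^2dt$ and $|\sigma_e|\le\nu$. Then
$$\mathbb E\exp\sum_e\Big(\frac{D_e(1)}{3\nu}-\frac{D_e(1)^2}{4\nu^2}\Big)\le1 .$$

**Proof.** Put $\theta=1/(3\nu)$ and $h(t)=1/(4\nu^2(2-t))$. On $[0,1]$ we have $h\ge\theta^2$ and $h'=4\nu^2h^2$. The drift of $\exp\sum_e(\theta D_e-hD_e^2)$, divided by its value, is
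$$\sum_e\Big[\frac{\sigma_e^2}2\big((\theta-2hD_e)^2-2h\big)-h'D_e^2\Big]\le\sum_e\big[\sigma_e^2(\theta^2-h)+(4\sigma_e^2h^2-h')D_e^2\big]\le0 .$$
The process is therefore a nonnegative supermartingale starting at one. ∎

### D.2 A Test Matrix

By passing to subsequences, assume $k/n\to y\in[0,1]$. For part 1, let $\Gamma=G$ and $L=\sqrt n+\sqrt k$. For part 2, apply Lemma 1 to all $2d$ entries, and let $\Gamma=G^Q(G^K)^\top$ and $L=L_{n,k}$.

In either case there is $\delta>0$ such that, w.h.p., the largest $m=\lceil\delta k\rceil$ singular values of $\Gamma$ exceed $(1-\varepsilon/2)L$. This follows from standard facts.

- If $y=0$, all $k$ singular values of a Gaussian matrix are $(1+o(1))\sqrt n$.
- If $y>0$, the empirical spectrum of $G^\top G/n$ converges to the Marchenko–Pastur law. Its largest eigenvalue converges to the upper edge $(1+\sqrt y)^2$.
- The $k$ largest squared singular values of $G^Q(G^K)^\top/n$ are the eigenvalues of a sample covariance matrix with population covariance $(G^K)^\top G^K/n$. If the population spectrum converges and its largest eigenvalue converges to the upper edge of the limit, the sample spectrum has the same two properties (Bai and Silverstein, 1998).

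In the product case the mean of these $k$ squared singular values tends to one, so $L_{n,k}\ge(1-o(1))n$.

Let $P=\sum_{i\le m}u_iv_i^\top$, formed from the top singular vectors of $\Gamma$. Then $\|P\|_{op}=1$, and
$$\langle P,\Gamma\rangle\ge(1-\varepsilon/2)mL\ \text{ w.h.p.},\qquad \langle P,X\rangle\le m\|X\|_{op}\ \text{ for all }X.\tag{3}$$
Below we condition on $G$, which fixes $P$.

### D.3 Frozen Keys

Put $A=\sqrt n\,P$. Each column of $P$ has a rotation-invariant law and length at most one, so $\mathbb EA_e^4\le3$.

Consider the event $\|W_1\|_{op}\le(1-\varepsilon)L$. On it, $\|W_1\|\le2\sqrt d$. Also $\|G\|\le2\sqrt d$ w.h.p. By (3), outside a set of probability $o(1)$, the event implies
$$\langle A,R(1)\rangle\le-\varepsilon\delta d/2,\qquad\|R(1)\|\le4\sqrt d .$$

Let $\nu=\max\{\kappa,\sqrt d\}$ and $z=\sqrt{d/\nu}$, so that $z\to\infty$. Define $A'_e=A_e\mathbf 1\{|A_e|\le z\}$. Since $\mathbb E\|A-A'\|^2\le3d/z^2=o(d)$, the Cauchy–Schwarz inequality shows that the event also implies $\langle A',R(1)\rangle\le-\varepsilon\delta d/4$, up to probability $o(1)$.

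Apply Lemma 2 to $D_e=-A'_eR_e/z$. When these inequalities hold, its exponent is at least
$$\frac{\varepsilon\delta d}{12z\nu}-\frac{4d}{\nu^2}\ge\frac{\varepsilon\delta z}{12}-4\to\infty .$$
Markov's inequality proves part 1. ∎

### D.4 Both Matrices Trained

Let $x(t)=G+R(t)$, which has $2d$ entries, and let $\mathcal E=\{\|x(1)\|_m\le H\}$. Since $H\ge\sqrt{\log d}$, we have $\|G\|_m<2H$ w.h.p. We condition on such a $G$.

Let $\zeta_e$ be the first time that $|x_e|=2H$, and set $N_e(t)=x_e(t\wedge\zeta_e)$. These are orthogonal martingales bounded by $2H$. Define the bilinear function $Z(x)=\langle P,x^Q(x^K)^\top\rangle$.

**Few entries leave and return.** Let $J$ be the number of entries with $\zeta_e\le1$. Let $D_e$ be zero before $\zeta_e$. Afterwards let it be the inward displacement
$$\operatorname{sign}(x_e(\zeta_e))\,\big(x_e(\zeta_e)-x_e(t)\big),$$
stopped when it reaches $H$. On $\mathcal E$, exactly $J$ of the values $D_e(1)$ equal $H$, and the others vanish. Lemma 2 with $\nu=\kappa+H$ gives
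$$\Pr(\mathcal E,\ J\ge j\mid G)\le e^{-jH/(12\nu)} .$$

On $\mathcal E$ we have $\|x(1)-N(1)\|\le3H\sqrt J$. Since $\|P\|_{op}=1$,
$$|Z(x(1))-Z(N(1))|\le3H\sqrt d\;\|x(1)-N(1)\|\le9H^2\sqrt{Jd}.$$
By the tail bound on $J$, this is $O(\sqrt{\nu H^3d})$ in probability on $\mathcal E$. It is $o(d)$ because $\nu H^3\le2\kappa H^4=o(d)$.

**The stopped entries barely change $Z$.** The derivative $\partial_eZ$ is linear and does not involve entry $e$. Hence $Z(N)$ and $Y_e=N_e\,\partial_eZ(N)$ are bounded martingales, and orthogonality gives
$$d\langle Z(N)\rangle=\sum_e(\partial_eZ(N))^2\,d\langle N_e\rangle\le\sum_ed\langle Y_e\rangle .$$
Using $\|\nabla Z(N)\|^2\le\|N\|^2\le8H^2d$, we obtain
$$\mathbb E\big[(Z(N(1))-Z(G))^2\mid G\big]\le\sum_e\mathbb E[Y_e(1)^2\mid G]\le32H^4d=o(d^2).$$

The two estimates give $Z(x(1))=Z(G)+o(d)$ in probability on $\mathcal E$. Since $mL\ge(1-o(1))\delta d$, part 2 follows from (3). ∎

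### D.5 Sharpness

Fix $a>0$. If $\kappa/d\to\infty$, then (2) and a union bound show that Algorithm 1 has $\|W_1\|_m\le a$ w.h.p. On that event, $W_1$ equals the matrix with entries $W_e(1)\mathbf 1\{|W_e(1)|\le a\}$. These entries are independent, centered and bounded by $a$. Such a matrix has operator norm at most $Ca\sqrt n$ w.h.p. (Vershynin, 2018, Theorem 4.4.5). Taking $a=\varepsilon/C$ proves part 3. ∎

## E Proof of Theorem 4

**Lemma 3.** Under Assumptions 1 and 2 with unit floor, from any starting point,
$$\Pr(\|W_1\|_m\le x)\le(3x)^{\rho/2}\qquad(x>0).$$

**Proof.** We use a self-similar supersolution, following the method of Armstrong and Trokhimtchouk (2010). Put $\alpha=1/(2\kappa)$, $\varphi(z)=\log\cosh z+\alpha z^2$ and $f=e^{-\alpha\varphi}$. Since $\alpha\varphi'^2\le2\alpha+8\alpha^3z^2$, for $1\le s\le\kappa$ we have
$$s^2(\varphi''-\alpha\varphi'^2)+z\varphi'\ge\operatorname{sech}^2z-8\alpha^3\kappa^2z^2+z\tanh z+2\alpha z^2\ge1 .$$
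Here the two quadratic terms cancel, and $z\tanh z\ge\tanh^2z$. Equivalently, $s^2f''+zf'+\alpha f\le0$.

With $u=1+x^2-t$, the product $\prod_eu^{-\alpha/2}f(W_e(t)/\sqrt u)$ is therefore a supermartingale on $[0,1]$. It starts at a value at most one. On $\{\|W_1\|_m\le x\}$ it ends at a value at least $(x^{-\alpha}f(1))^d\ge(3x)^{-\alpha d}$. ∎

**Every rule.** The process $\log\|W_t\|$ has bounded drift and volatility, so $W$ never reaches zero. Put $A_t=\int_0^t\|W_u\|_m^2\,du$ and define $X$ by $X_{A_t}=W_t$. If $A_\infty<\infty$, continue $X$ as a Brownian motion. Then $X$ has unit floor and range $\kappa$, and
$$t=\int_0^{A_t}\|X_u\|_m^{-2}\,du.\tag{4}$$

Take $a^2=2\log\rho-2\log\log\rho$. From any start, Theorem 1 gives $\Pr(\|X_1\|_m\le a)\le e^{-c\sqrt{\log\rho}}$. Split at the levels $1/6$ and $a$, and use Lemma 3 below $1/6$. For large $\rho$, this yields
$$\mathbb E\|X_1\|_m^{-2}\le q:=a^{-2}+Ca^{-4},\qquad\mathbb E\|X_1\|_m^{-4}\le C .$$
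By scaling, these bounds also hold conditionally on the past over any time interval.

Let $I_j=\int_{e^j}^{e^{j+1}}\|X_u\|_m^{-2}du$, and let $\mathcal F_u$ be the time-changed filtration. For every integer $l\ge1$,
$$\mathbb EI_j^2\le C,\qquad\mathbb E[I_j\mid\mathcal F_{e^{j-l}}]\le\frac q{1-e^{-l}} .$$
Along each residue class modulo $l+1$, the variables $I_j-\mathbb E[I_j\mid\mathcal F_{e^{j-l}}]$ are martingale differences with bounded second moments. Apply the strong law and then let $l\to\infty$. Almost surely,
$$\limsup_{A\to\infty}\frac1{\log A}\int_0^A\|X_u\|_m^{-2}du\le q .$$
The integral is finite on bounded intervals, by the moment bound and continuity at $X_0\neq0$. Thus (4) gives $A_\infty=\infty$ and
$$\liminf_{t\to\infty}\frac{\log A_t}{t}\ge\frac1q\ge a^2-C.$$
Since $A_t\le tM_t^2$, the lower bound follows.

**A matching rule.** Now take $a^2=2\log\rho+2\log\log\rho$. Let $s(z)=1$ for $|z|\le a$ and $s(z)=\kappa$ otherwise. Run independent diffusions
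$$d\xi_e=-\tfrac12\xi_e\,dv+s(\xi_e)\,dB_e,\qquad\xi(0)=W_0,$$
and set $X_u=\sqrt{1+u}\,\xi(\log(1+u))$. This process has unit floor and range $\kappa$. The time change (4) turns it into a rule with floor $\|W_t\|_m$.

The invariant density of $\xi_e$ is proportional to $e^{-z^2/2}$ on $[-a,a]$, and to
$$\kappa^{-2}e^{-a^2/2}e^{-(z^2-a^2)/(2\kappa^2)}$$
outside. Since $z^2-a^2\ge(|z|-a)^2$ there, the outside has probability at most $2e^{-a^2/2}/\kappa$. By the ergodic theorem for each entry, the long-run fraction of time with $\|\xi\|_m>a$ is at most $2\rho e^{-a^2/2}=2/\log\rho$. Hence
$$t=\int_0^{\log(1+A_t)}\|\xi(v)\|_m^{-2}dv\ge\Big(1-\frac2{\log\rho}-o(1)\Big)\frac{\log A_t}{a^2}.$$
The law of the iterated logarithm gives $M_t\le A_t^{1/2+o(1)}$. The growth exponent is therefore at most
$$\frac{a^2}{2-4/\log\rho}\le\log\rho+\log\log\rho+C .\qquad∎$$

## F Proof of Proposition 1

Put $r_0=\varepsilon\sqrt d$. Let $s(r)=1$ for $r\le r_0$ and $s(r)=\kappa$ otherwise, and define
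$$S(\xi)=I+\big(s(\|\xi\|)-1\big)\frac{\xi\xi^\top}{\|\xi\|^2}.$$
For the diffusion $d\xi=-\frac12\xi\,dv+S(\xi)\,dB$ in $\mathbb R^d$, the radius has drift $\frac{d-1}{2r}-\frac r2$ and volatility $s(r)$. Its invariant density is proportional to
$$s(r)^{-2}\exp\int_{r_0}^r\frac{(d-1)/y-y}{s(y)^2}\,dy .$$
The unnormalized mass inside $r_0$ is at least $\int_0^{r_0}(r/r_0)^{d-1}dr=r_0/d$. With $\gamma=(d-1)/\kappa^2\to0$, the mass outside is at most
$$\kappa^{-1}e^{r_0^2/(2\kappa^2)}(\kappa/r_0)^\gamma\int_0^\infty y^\gamma e^{-y^2/2}dy=O(1/\kappa).$$
The stationary radius thus exceeds $r_0$ with probability $O(\sqrt d/(\varepsilon\kappa))=o(1)$.

Take the stationary, rotation-invariant version of $\xi$, and set $W_t=\sqrt t\,\xi(\log t)$ with $W_0=0$. Then $dW=S_t\,dB$ for a Brownian motion $B$, with $I\preceq S_t\preceq\kappa I$. The direction of $W_1$ is distributed as $G/\|G\|$. Therefore, w.h.p.,
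$$\|W_1\|_{op}\le(1+o(1))\,r_0\,\frac{\sqrt n+\sqrt k}{\sqrt d}\le3\varepsilon\sqrt n .\qquad∎$$
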